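# The price of switching rarely: an exact Pareto frontier for linear contextual bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

A treatment guideline that is seldom revised falls behind the evidence, yet every revision has a cost. Lansdell, Triantafillou and Kording proposed revising a linear policy only when its decision boundaries leave a confidence set. They asked how often this happens, which schedule is best, and how far their algorithms lie from the Pareto frontier. We answer these questions in the regime where regret and the number of policy changes are both logarithmic. Our main result is a lower bound with the exact leading constant. With Gaussian noise, it holds for every anytime algorithm, every bounded context distribution, and almost every parameter at which the optimal policy identifies all arms. For a threshold on one covariate, and for two arms with elliptical contexts, the frontier has a closed form. Their greedy rule, given a constant radius and a safeguard against neglected arms, traces it exactly. In general, an algorithm that changes policy no more often can reduce that rule's regret only by a factor below $2e^{\gamma}\approx3.56$, where $\gamma$ is Euler's constant. An example shows that this constant is best possible.

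## 1 Introduction

Eligibility for a drug, a subsidy or a scholarship is often decided by a published cutoff. As outcomes accumulate, the best estimate of that cutoff drifts away from the published value. Whoever maintains the rule must decide when the discrepancy justifies a new edition.

Lansdell, Triantafillou and Kording (2019), hereafter LTK, model this as a linear contextual bandit. Their algorithms keep a policy until a confidence set rules out its decision boundaries. They leave three questions open: how the frequency of updates depends on the dimension and the number of arms, what schedule is optimal in simple cases, and how close their algorithms come to the Pareto frontier.

Work on limited adaptivity has mostly determined orders of magnitude in the worst case. Near-minimax regret is attainable with $O(d\log T)$ updates (Abbasi-Yadkori et al., 2011), and with $O(\log\log T)$ updates when contexts are stochastic (Han et al., 2020; Ruan et al., 2021; Yu and Oh, 2026). On a fixed threshold problem, however, the natural scale of regret is $\log T$ (Goldenshluger and Zeevi, 2013; Bastani et al., 2021).

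The closest lower bounds at that scale concern batched $k$-armed bandits (Perchet et al., 2016). For $M$ adaptively chosen batches, Gao et al. (2019) prove a gap-dependent bound of order $kM^{-2}T^{1/M}$, which says nothing when $M$ is proportional to $\log T$. Indeed, on a fixed instance with finitely many actions and no contexts there is no trade-off: the optimal regret constant is attainable with $o(\log T)$ switches (Agrawal et al., 1988; Ren et al., 2024).

Here we show that contexts near a decision boundary create a trade-off, and we determine it exactly. Logarithmic regret then requires order $\log T$ changes, and the optimal regret constant requires more than any fixed multiple of $\log T$. We know of no earlier sharp trade-off of this kind for contextual bandits.

Our proof reduces the bandit to a problem of resetting a diffusion. Such problems are familiar in event-triggered control and estimation, where threshold rules and their advantage over periodic sampling are known (Åström and Bernhardsson, 2002; Rabi et al., 2012; Thelander Andrén et al., 2017; Ornee and Sun, 2021). The main work is to show that no bandit algorithm escapes this limit, however it explores and whatever policies it uses. We borrow the Gaussian-prior argument of Sternby (1977) and the logarithmic averaging of Lacey and Philipp (1990). Lower bounds that hold for almost every parameter follow the pattern of Rissanen (1986).

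### 1.1 The bandit model

There are $k\ge2$ arms. Contexts $\mathbf s_t\in\mathbb R^d$ are independent draws from a distribution $\rho$ with bounded support. Playing arm $a_t$ yields
$$y_t=\mathbf s_t^\top\theta^{a_t}+\eta_t,$$
where the $\eta_t$ are independent $N(0,1)$ variables. Stack the arm parameters into $\theta\in\mathbb R^n$, with $n=kd$. Let $\mathbf x_t\in\mathbb R^n$ contain $\mathbf s_t$ in block $a_t$ and zeros elsewhere. For a fixed $\lambda>0$, put
$$V_t=\lambda I+\sum_{s\le t}\mathbf x_s\mathbf x_s^\top,\qquad \hat\theta_t=V_t^{-1}\sum_{s\le t}\mathbf x_sy_s .$$

A *policy* is any measurable, possibly randomized, rule assigning an arm to a context. The linear policy $\pi_\varphi$ plays $\arg\max_a\mathbf s^\top\varphi^a$, with ties going to the lowest index.

After round $t$, an algorithm either keeps its policy or issues a new one. The resulting policy $\pi_t$ is used in round $t+1$. Algorithms may randomize and may know $\rho$, but are not given a horizon. Let $S_T$ be the number of new policies issued by round $T$, and let
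$$\hat R_T=\sum_{t\le T}\Big(\max_a\mathbf s_t^\top\theta^a-\mathbf s_t^\top\theta^{a_t}\Big).$$

### 1.2 Regular parameters

Let $m(\pi)$ and $J(\pi)$ be the means of $\mathbf x$ and $\mathbf x\mathbf x^\top$ under $\pi$. The optimal value $U(\theta)=\max_\pi m(\pi)^\top\theta$ is convex, and $m(\pi_\varphi)$ is a subgradient at $\varphi$. The expected regret of one round of $\pi$ is $r(\pi)=U(\theta)-m(\pi)^\top\theta$.

By Alexandrov's theorem (Villani, 2009, Theorem 14.25), for Lebesgue-almost every $\theta$ there is a symmetric $H\succeq0$ such that
$$
\begin{aligned}
U(\theta+v)&=U(\theta)+m(\pi_\theta)^\top v+\tfrac12v^\top Hv+o(|v|^2),\\
m(\pi_{\theta+v})&=m(\pi_\theta)+Hv+o(|v|).
\end{aligned}\tag{1}
$$
Since $r(\pi_{\theta+v})=U(\theta)-U(\theta+v)+m(\pi_{\theta+v})^\top v$, it follows that
$$r(\pi_{\theta+v})=\tfrac12v^\top Hv+o(|v|^2).\tag{2}$$

**Definition 1.** The parameter $\theta$ is *regular* if:

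1. the expansions (1) hold, and the best arm is unique for $\rho$-almost every nonzero context;
2. $J:=J(\pi_\theta)$ is positive definite, and $H\ne0$.

For regular $\theta$, put $Q=\tfrac12J^{-1/2}HJ^{-1/2}$.

The first condition holds for almost every $\theta$, whatever $\rho$ is. The second says that the optimal policy identifies every arm and that contexts occur near a decision boundary.

### 1.3 Triggered updates

The algorithms of LTK play $\pi_{\tilde\theta_t}$ and monitor
$$D_t(\tilde\theta)=\inf\{\|\hat\theta_t-\varphi\|_{V_t}^2:\ g(\varphi)=g(\tilde\theta)\}.$$
There are two choices of $g$, each with its number $p$ of degrees of freedom.

- The *boundary trigger* uses $g(\varphi)=\psi/|\psi|$, where $\psi=(\varphi^a-\varphi^k)_{a<k}$ and $0/0=0$. Here $p=(k-1)d-1$. This gives LTK's "rarely-switching" algorithms, with exact optimization and zero angular tolerance.
- The *parameter trigger* uses $g(\varphi)=\varphi$. Here $p=kd$. This gives their simpler "feasible" algorithms.

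An update occurs when $D_t(\tilde\theta_{t-1})>\beta$. A *greedy* update sets $\tilde\theta_t=\hat\theta_t$. A *conservative* update moves only as far as necessary, so that it ends at $D_t(\tilde\theta_t)=\beta$. LTK let $\beta$ grow with $t$. We hold it constant and use it to select a point on the trade-off.

We also consider *region algorithms*. Given a bounded open set $\mathcal O\ni0$ with smooth boundary, such an algorithm sets $\tilde\theta_t=\hat\theta_t$ whenever $\sqrt t(\hat\theta_t-\tilde\theta_{t-1})\notin\mathcal O$.

All these algorithms are given one safeguard, in the spirit of Bastani et al. (2021). If $\lambda_{\min}(V_t)<\sqrt t$, the next round uses $\pi_\varphi$ with a fresh $\varphi\sim N(0,I)$. At a regular parameter this happens only finitely often (Lemma A1).

The safeguard replaces LTK's Theorem 1, which asserts sublinear regret for all algorithms that avoid excluded arms. That statement is too broad: with a constant context, always following the current estimate avoids excluded arms, yet can stay on the worse arm forever. We do not use it.

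## 2 The Pareto frontier

### 2.1 A stopping problem

The following picture motivates our definitions. In logarithmic time, the discrepancy $\sqrt tJ^{1/2}(\hat\theta_t-\tilde\theta_t)$ behaves like the diffusion
$$d\zeta_u=\tfrac12\zeta_u\,du+dW_u,\qquad\text{with generator}\quad\mathcal L=\tfrac12z\cdot\nabla+\tfrac12\Delta .$$
A greedy update resets it to zero. Regret accrues at rate
$$q(z)=z^\top Qz+\operatorname{tr}Q .$$
The first term comes from using an outdated policy, and the second from estimation error.

Since $\mathcal Lq=q$, a cycle started at $\zeta_0=0$ has cost $\mathbb E\int_0^\tau q(\zeta_u)\,du=\mathbb E\,\zeta_\tau^\top Q\zeta_\tau$. For a price $c>0$ per change and a rate of change $\kappa>0$, define
$$\Lambda(c)=\inf_\tau\frac{c+\mathbb E\,\zeta_\tau^\top Q\zeta_\tau}{\mathbb E\tau},\qquad \Phi(\kappa)=\sup_{c>0}\{\Lambda(c)-c\kappa\}.$$
The infimum is over bounded stopping times with positive mean. Both functions depend on the bandit only through the eigenvalues of $Q$.

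### 2.2 A lower bound for all algorithms

**Theorem 1.** *Fix any algorithm. For almost every regular $\theta$, almost surely on the event $\{\hat R_T=o(T)\}$,*
$$\liminf_{T\to\infty}\frac{\hat R_T+cS_T}{\log T}\ge\Lambda(c)\qquad\text{for all }c>0 .$$
*In particular, if $\limsup S_T/\log T\le\kappa$, then $\liminf\hat R_T/\log T\ge\Phi(\kappa)$.*

Proofs are in the supplementary material. The same bounds hold for $\mathbb E\hat R_T$ and $\mathbb ES_T$ whenever $\mathbb E\hat R_T=O(T^a)$ for some $a<1$. Indeed, Markov's inequality along powers of two gives $\hat R_T=o(T)$ almost surely, and Fatou's lemma applies. An exceptional set of parameters is unavoidable, since an algorithm can guess $\theta$.

The bound is sharp.

**Theorem 2.** *There is a countable family of region algorithms with the following property. For almost every regular $\theta$ and every $c>0$, the ratio $(\hat R_T+cS_T)/\log T$ of each member converges to a constant, almost surely and in expectation. The infimum of these constants is $\Lambda(c)$.*

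By convex duality, a random initial choice among these algorithms approaches any point of the graph of $\Phi$ in expectation. Thus $\Phi$ is the Pareto frontier.

### 2.3 A closed form

For integers $p\ge1$, define
$$h_p(x)=\int_0^{p/2}\Big(1-\frac{2w}p\Big)^{p/2-1}\frac{1-e^{-xw}}{w}\,dw,\qquad \phi_p(\kappa)=\kappa\,h_p^{-1}(1/\kappa).$$
Also put $h_\infty(x)=\log(1+x)$ and $\phi_\infty(\kappa)=\kappa(e^{1/\kappa}-1)$. This last curve comes from a deterministic $\tau$, which represents a fixed geometric timetable.

**Theorem 3.** *For every $\kappa>0$,*
$$\operatorname{tr}Q\cdot\phi_1(\kappa)\ \le\ \Phi(\kappa)\ \le\ \operatorname{tr}Q\cdot\phi_{\operatorname{rank}Q}(\kappa).$$
*The second inequality is an equality when the nonzero eigenvalues of $Q$ coincide. Moreover,*
$$1<\phi_1<\phi_2<\dots<\phi_\infty<2e^\gamma\phi_1,$$
*with $\phi_p\to\phi_\infty$ as $p\to\infty$, and $\phi_\infty(\kappa)/\phi_1(\kappa)\to2e^\gamma$ as $\kappa\to0$.*

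So with $\kappa\log T$ changes, regret is asymptotically at least
$$\frac{\operatorname{tr}Q}{2e^\gamma}\,\kappa\,(e^{1/\kappa}-1)\log T .$$
With $o(\log T)$ changes, regret cannot be logarithmic. Since $h_p'(0)=1$, the frontier falls to $\operatorname{tr}Q$ as $\kappa\to\infty$, but no finite $\kappa$ reaches this value.

### 2.4 The greedy and conservative bandits

**Theorem 4.** *Use either trigger, with $p$ degrees of freedom and radius $\beta>0$. For almost every regular $\theta$, greedy updates satisfy*
$$\frac{S_T}{\log T}\to\kappa:=\frac1{h_p(\beta/p)},\qquad \frac{\hat R_T}{\log T}\to\operatorname{tr}Q\cdot\phi_p(\kappa),$$
*almost surely and in expectation. Conservative updates satisfy $S_T/\log T\to\infty$ almost surely.*

The frequency of greedy updates therefore depends only on $\beta$, $k$ and $d$. At equal frequency, the boundary trigger beats the parameter trigger, and both lie below the timetable curve. This agrees with the comparisons in LTK's experiments.

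**Corollary 1.** *For almost every regular $\theta$, the regret constant of either greedy algorithm is less than $2e^\gamma$ times the best constant attainable at the same rate of change.*

## 3 Results for specific designs

### 3.1 A threshold on one covariate

Let $k=d=2$. The policy depends only on the direction of $\psi=\theta^1-\theta^2$, so $Q$ has rank one. The boundary trigger has $p=1$. Hence **the greedy rarely-switching algorithm lies exactly on the frontier, for every $\rho$ and every $\beta$.**

This covers a cutoff on one covariate, $\mathbf s=(1,x)$. Asymptotically, the rule revises the cutoff when it is $\sqrt\beta$ standard errors from its estimate. Expanding the integral gives
$$h_1(x)=\sum_{j\ge1}\frac{(-1)^{j-1}x^j}{j\,(2j-1)!!},$$
from which we obtain the following values. Regret is in units of $\operatorname{tr}Q\log T$.

| Standard errors $\sqrt\beta$ | Growth in data per change, $e^{1/\kappa}$ | Optimal regret $\phi_1$ | Timetable $\phi_\infty$ |
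|---|---|---|---|
| 1 | 2.35 | 1.17 | 1.58 |
| 2 | 10.1 | 1.73 | 3.93 |
| 3 | 27.8 | 2.71 | 8.06 |

### 3.2 Elliptical contexts

Let $k=2$ and $d\ge2$, and let $\rho$ be an invertible linear image of a nondegenerate rotation-invariant law. A linear change of coordinates preserves the eigenvalues of $Q$, so assume rotation invariance.

Then $J$ is a multiple of the identity, and $U(\theta)$ is a multiple of $|\theta^1-\theta^2|$. Thus $Q$ has $d-1$ equal nonzero eigenvalues. The boundary trigger has $p=d-1$, so it is again exactly optimal, and the frontier is $\operatorname{tr}Q\cdot\phi_{d-1}$.

### 3.3 The largest possible improvement

Let $k=2$ and $\mathbf s=(1,x,w)$, with $x$ uniform on $[-2,2]$. Let $w=0$ when $|x|\le1$, and otherwise let $w$ be uniform on $[-1,1]^{d-2}$.

For $\psi$ near $(0,1,0,\dots,0)$, we have $J\succ0$. The vector $m(\pi_\theta)$ depends only on the cutoff $-\psi_1/\psi_2$, smoothly and with nonzero derivative. So $Q$ has rank one on an open set of parameters, and the frontier there is $\operatorname{tr}Q\cdot\phi_1$.

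The boundary trigger also reacts to $d-2$ irrelevant directions, and attains $\operatorname{tr}Q\cdot\phi_{d-1}$. Letting $d\to\infty$ and then $\kappa\to0$ shows that **the constant $2e^\gamma$ in Corollary 1 cannot be lowered.**

## 4 Discussion

We have determined the leading-order trade-off between logarithmic regret and the number of policy changes. With a constant radius and the safeguard, LTK's greedy rule cannot be improved in their motivating case of a single cutoff. In general the room for improvement is a factor of $2e^\gamma$. Their conservative update, at a constant radius, uses more than logarithmically many changes.

The results have several limits. They are asymptotic, assume Gaussian noise, and exclude a null set of parameters. They require the optimal policy to identify every arm. They count all changes alike, whether beneficial or harmful. Finally, we have not determined sharp constants for $o(\log T)$ changes or for a growing confidence radius.

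# Supplementary material

Constants $C$ may change from line to line but do not depend on time. A superscript $+$ denotes the pseudoinverse.

## A Algorithm details

Fix a regular $\theta$. Outside safeguard rounds, every algorithm of Section 1.3 satisfies
$$\pi_t=\pi_\varphi\quad\text{for some }\varphi\text{ with }\|\varphi-\hat\theta_t\|_{V_t}\le C.\tag{3}$$

**Lemma A1.** *For each of these algorithms, there are $\epsilon>0$ and a random time $\sigma$ with all moments finite such that, for $t\ge\sigma$, the safeguard is inactive and $V_t\succeq\epsilon tI$. Also, $\hat R_T=o(T)$ almost surely.*

*Proof.* Each of the next three claims fails at time $t$ with probability decaying faster than any power of $t$.

First, $\lambda_{\min}(V_t)\ge\sqrt{t/2}$. Otherwise the safeguard was active throughout $[t/2,t]$. In a safeguard round, averaging over the fresh $\varphi$, the mean of $\mathbf x\mathbf x^\top$ is $k^{-1}I_k\otimes\mathbb E\,\mathbf s\mathbf s^\top\succ0$. Azuma's inequality makes this event exponentially unlikely.

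Second, $\|\hat\theta_t-\theta\|_{V_t}\le C\log t$. By Abbasi-Yadkori et al. (2011, Theorem 2), this norm is at most $\sqrt\lambda|\theta|+\sqrt{2\log(1/\delta)+\log\det(V_t/\lambda)}$ with probability at least $1-\delta$. Take $\delta=e^{-\log^2t}$. Together with the first claim, this puts the parameter in (3) within $Ct^{-1/5}$ of $\theta$.

Third, $V_t\succeq\epsilon tI$. Uniqueness of the best arm gives $J(\pi_\varphi)\to J$ as $\varphi\to\theta$. Thus in every round of $[t/2,t]$, with or without the safeguard, the conditional mean of $\mathbf x\mathbf x^\top$ is uniformly positive definite. Apply Azuma's inequality again.

Take $\sigma$ just beyond both the last failure and $\epsilon^{-2}$. The parameter in (3) tends to $\theta$, so the regret per round tends to zero. ∎

**Lemma A2.** *For greedy and region algorithms, $\sum_{t<T}r(\pi_t)$ and $S_T$ have $L^2$ norm $O(\log T)$.*

*Proof.* Write $\hat\theta_t-\theta=V_t^{-1}M_t$, where $M_t=-\lambda\theta+\sum_{s\le t}\mathbf x_s\eta_s$. By (2) and boundedness, $r(\pi_\varphi)\le C|\varphi-\theta|^2$ for all $\varphi$. Hence $t\,r(\pi_t)\le C(1+|M_t|^2/t)$ for $t\ge\sigma$. The right side is bounded in $L^2$, which proves the first claim.

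For $\max(\sigma,2^j)\le s<t\le2^{j+1}$,
$$|\hat\theta_t-\hat\theta_s|\le C2^{-j}|M_t-M_s|+C4^{-j}(t-s)|M_s|\le K_j2^{-j/2}\Big(\frac{t-s}{2^j}\Big)^{1/3}.$$
By Burkholder's inequality and Kolmogorov's continuity estimate, $K_j$ can be chosen with every moment bounded uniformly in $j$. Consecutive updates at $s$ and $t$ require $|\hat\theta_t-\hat\theta_s|\ge1/(C\sqrt t)$. So the $j$th dyadic block contains at most $1+CK_j^3$ updates after $\sigma$. Summing over blocks proves the second claim. ∎

## B Proofs of the theorems

### B.1 Logarithmic averages

Fix an algorithm and draw $\theta\sim N(0,\lambda^{-1}I)$. By Fubini's theorem, anything that holds almost surely under this joint law holds almost surely for almost every fixed $\theta$.

Let $\mathcal F_t$ contain the observations and the algorithm's choices up to and including $\pi_t$. The posterior is $N(\hat\theta_t,V_t^{-1})$. Hence
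$$Y_t=V_t^{1/2}(\theta-\hat\theta_t)$$
is standard normal and independent of $\mathcal F_t$. In particular, $|Y_t|=O(\sqrt{\log t})$ almost surely.

We use the martingale strong law: a square-integrable martingale is almost surely $O(1)+o(\langle M\rangle_T)$, where $\langle M\rangle$ is its predictable variation. Given $\theta$ and $\mathcal F_t$, the next round's regret has mean $r(\pi_t)$ and variance at most $Cr(\pi_t)$. Therefore
$$\hat R_T=(1+o(1))\sum_{t<T}r(\pi_t)+O(1).\tag{4}$$

Let $\mathcal G$ be the event that $\theta$ is regular and $\hat R_T=o(T)$. Writing $\operatorname{gap}(\mathbf s)$ for the difference between the two best mean rewards, we have, for every $\epsilon>0$,
$$\|J(\pi)-J\|\le C\big(\rho\{0<\operatorname{gap}\le\epsilon\}+r(\pi)/\epsilon\big).$$
Together with (4) and the strong law, this shows that almost surely on $\mathcal G$,
$$\frac1T\sum_{t\le T}\|J(\pi_t)-J\|\to0,\qquad \frac{V_t}t\to J,\qquad\hat\theta_t\to\theta .\tag{5}$$

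Write $b_t\approx b_t'$ if $\sum_{t\le T}(b_t-b_t')/t=o(\log T)$. Summation by parts gives $\|J(\pi_t)-J\|\approx0$.

**Lemma B1.** *Let $X_t$ be an adapted sequence of vectors. Almost surely on $\mathcal G$,*
$$b(X_t)P(Y_t)\approx b(X_t)\,\mathbb EP(Y_1)$$
*simultaneously for all polynomials $P$ of degree at most two and all continuous $b$ that are constant outside a compact set. In particular, $o(1+|Y_t|^2)\approx0$.*

*Proof.* First fix $b$, a centered $P$ and an integer $N$. Put
$$\xi_t=b(X_t)P(Y_t)\mathbf 1\{V_t\succeq tI/N\}.$$
Then $\mathbb E[\xi_t\mid\mathcal F_t]=0$. For $s<t$, replace $\theta$ by $\hat\theta_t$ in the definition of $\xi_s$. The result is $\mathcal F_t$-measurable, and hence orthogonal to $\xi_t$.

This replacement changes $Y_s$ by $V_s^{1/2}V_t^{-1/2}Y_t$. When $\xi_t\ne0$, that vector has norm at most $C\sqrt{s/t}\,|Y_t|$. Gaussian moment bounds now give $|\mathbb E\xi_s\xi_t|\le C\sqrt{s/t}$, so
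$$\mathbb E\Big(\sum_{t\le T}\frac{\xi_t}t\Big)^2\le C\log T .$$
By Chebyshev's inequality and Borel–Cantelli, the sum is $o(\log T)$ along $T_j=\lceil e^{j^2}\rceil$. On $\mathcal G$, the indicator is eventually one for some $N$.

Take $b=1$ and $P(y)=|y|^2-n$. Since $\log T_{j+1}/\log T_j\to1$, monotonicity gives $|Y_t|^2\approx n$ along all $T$. This also bounds the contribution between $T_j$ and $T_{j+1}$ by $o(\log T_j)$ for general $b$ and $P$. Finally, use a finite basis of polynomials and a countable uniformly dense set of functions $b$. ∎

### B.2 A balance identity

The next lemma connects an arbitrary algorithm to the diffusion. Let $g$ be a vector-valued Borel function on $\mathbb R^n$ with at most linear growth. Let $u_t$ be an adapted sequence that changes $N_T$ times by round $T$. Define
$$\bar g_t=\mathbb E[g(\theta)\mid\mathcal F_t],\qquad X_t=\sqrt t(\bar g_t-u_t),\qquad X_t^-=\sqrt t(\bar g_t-u_{t-1}).$$

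Where $g$ is differentiable at $\theta$, put $B=g'(\theta)J^{-1/2}$ and
$$\mathcal L_Bf=\tfrac12x\cdot\nabla f+\tfrac12\operatorname{tr}(BB^\top\nabla^2f).$$
The matrix $B^+B$ is the orthogonal projection onto $\mathcal Z=\operatorname{range}B^\top$. Thus, for a smooth function $F$ on $\mathcal Z$,
$$\mathcal L_B(F\circ B^+)=(\mathcal LF)\circ B^+ .\tag{6}$$

**Lemma B2.** *Almost surely on $\mathcal G$, if $g$ is differentiable at $\theta$, then*
$$\sqrt t(g(\theta)-\bar g_t)=BY_t+o(1+|Y_t|),\tag{7}$$
*and, simultaneously for all $f\in C_c^\infty$,*
$$\sum_{t\le T}\frac{\mathcal L_Bf(X_t)}t=\sum_{t\le T}\big(f(X_t^-)-f(X_t)\big)+o(\log T+N_T).\tag{8}$$

*Proof.* By differentiability, linear growth and (5),
$$\sqrt t\big(g(\hat\theta_t+V_t^{-1/2}y)-g(\theta)\big)=B(y-Y_t)+\omega_t(y),$$
where $|\omega_t(y)|\le\epsilon_t(y)(|y|+|Y_t|)$. The functions $\epsilon_t$ are uniformly bounded and tend to zero pointwise. By dominated convergence, $\omega_t$ has Gaussian $L^2$ norm $o(1+|Y_t|)$. Averaging over a standard normal $y$ gives (7).

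Now expand in Hermite polynomials:
$$\sqrt t\big(g(\hat\theta_t+V_t^{-1/2}y)-\bar g_t\big)=B_ty+G_t(y),$$
where $G_t$ contains only degrees at least two. Both $B_t$ and $G_t$ are $\mathcal F_t$-measurable. Along the sample paths under consideration,
$$B_t=B+o(1+|Y_t|),\qquad\|G_t\|_2=o(1+|Y_t|).\tag{9}$$
We compute conditional moments in terms of $B_t$ and $G_t$, and only then substitute (9).

Condition on $\mathcal F_t$ and $\mathbf x_{t+1}$. The next reward reveals $e=w^\top Y_t+\eta_{t+1}$, where $w=V_t^{-1/2}\mathbf x_{t+1}$ and $|w|^2=O(1/t)$. Hence
$$X_{t+1}^-=\sqrt{1+1/t}\,(X_t+\delta_1+\delta_2),\qquad \delta_1=\frac{B_tw\,e}{1+|w|^2},\qquad\delta_2=\mathbb E[G_t(Y_t)\mid e].$$

The vector $\delta_1$ is centered Gaussian with covariance $B_tww^\top B_t^\top/(1+|w|^2)$. By Mehler's formula, conditioning on $e$ preserves Hermite degrees and multiplies the norm of the degree-$j$ component by at most $(|w|^2/(1+|w|^2))^{j/2}$. So $\delta_2$ is centered, with $\|\delta_2\|_2\le|w|^2\|G_t\|_2$.

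Expand $f$ to second order. With $\delta=\delta_1+\delta_2$, the remainder is at most
$$C\min(|\delta|^2,|\delta|^3)\le C'(|\delta_1|^3+|\delta_2|^2),$$
whose conditional mean is $o(1/t)$. Since $f$ has compact support, the factor $\sqrt{1+1/t}$ contributes $X_t\cdot\nabla f(X_t)/(2t)+o(1/t)$. Averaging over $\mathbf x_{t+1}$ gives
$$t\,\mathbb E[f(X_{t+1}^-)-f(X_t)\mid\mathcal F_t]=\mathcal L_Bf(X_t)+O(\|J(\pi_t)-J\|)+o(1+|Y_t|^2).$$
Both error terms are $\approx0$.

The conditional variance of the increment is $O((1+|Y_t|^2)/t)$, which sums to $O(\log T)$. The martingale part is therefore $o(\log T)$. Summing and telescoping proves (8) for a fixed $f$, with error $o(\log T)$.

Finally, take a countable family that is $C^2$-dense among the smooth functions supported in each ball of integer radius. An approximation error $\epsilon$ changes the two sides of (8) by at most $C\epsilon(\log T+N_T)$. This proves the simultaneous statement. ∎

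Because Lemmas B1 and B2 hold simultaneously over test functions, we may choose test functions that depend on $\theta$.

### B.3 A potential function

We use three standard facts about optimally stopping $\zeta$ with the running reward $\mu-q$, for a constant $\mu$ (Shiryaev, 1978; Bensoussan and Lions, 1982).

1. Extra independent randomness does not increase the value.
2. The value at $\zeta_u$, plus the reward accumulated by time $u$, is a supermartingale.
3. If stopping is compulsory on leaving a ball, the value is continuous, and it is optimal to stop on leaving the open set where the value is positive.

By the first fact, coordinates in $\ker Q$ do not affect $\Lambda$.

**Lemma B3.** *For $c>0$ and $\mu<\Lambda(c)$, there is a smooth $F$ on $\operatorname{range}Q$, with bounded first and second derivatives, such that $0\le F\le c$ and $\mathcal LF\le q-\mu$.*

*Proof.* Taking the supremum over bounded stopping times, let
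$$v(z)=\sup_\tau\mathbb E_z\int_0^\tau(\Lambda(c)-q(\zeta_u))\,du .$$
Then $v\ge0$, and $v(0)\le c$ by the definition of $\Lambda$. As a supremum of continuous functions, $v$ is Borel.

We claim that $v(z)\le v(0)$. In an eigenbasis of $Q$, the coordinates of $\zeta$ are independent diffusions whose dynamics are invariant under a change of sign. Start $\zeta$ at $z$ and $\zeta'$ at zero. Run $\zeta_i'$ independently until $|\zeta_i'|=|\zeta_i|$, and afterwards let it follow $\zeta_i$ with the appropriate fixed sign. Then $q(\zeta_u')\le q(\zeta_u)$ for all $u$. The claim follows from the first fact above.

Let $P_u$ be the transition semigroup of $\zeta$. The second fact gives
$$P_uv-v\le\int_0^uP_s(q-\Lambda(c))\,ds .$$
Since $0\le v\le c$ and the transition kernel is Gaussian, $P_\epsilon v$ is smooth with bounded derivatives. Apply $P_\epsilon$, divide by $u$, and let $u\to0$. Because $P_\epsilon q=e^\epsilon q$, we obtain $\mathcal LP_\epsilon v\le e^\epsilon q-\Lambda(c)$. Take $F=e^{-\epsilon}P_\epsilon v$ with $\epsilon$ small. ∎

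### B.4 Proof of Theorem 1

Apply Lemma B2 with $g(\varphi)=m(\pi_\varphi)$ and $u_t=m(\pi_t)$. Then $N_T\le S_T$, $B=HJ^{-1/2}$ and $\mathcal Z=\operatorname{range}Q$. Write $x^\perp$ for the orthogonal projection of $x$ onto $\ker H$, and set
$$\bar q(x)=\operatorname{tr}Q+\tfrac12x^\top H^+x+|x^\perp|^2=q(B^+x)+|x^\perp|^2 .$$
This function grows quadratically in every direction.

*Few changes force a large discrepancy.* Fix $\mu<\Lambda(c)$ and take $F$ from Lemma B3. Let $\chi\in C_c^\infty$ take values in $[0,1]$ and equal one on the unit ball. Put
$$f(x)=\chi(x/L)F(B^+x),\qquad \ell=\mu+\mathcal L_Bf .$$
For $|x|<L$, equation (6) gives $\ell\le\bar q$. Everywhere, $|\mathcal L_Bf(x)|\le C(1+|x|)$ with $C$ independent of $L\ge1$. So for large $L$, the bounded function $\ell$ satisfies $\ell\le\bar q$ everywhere. Since $0\le f\le c$, equation (8) gives
$$\sum_{t\le T}\frac{\ell(X_t)}t\ge\mu\log T-cS_T-o(\log T+S_T).\tag{10}$$

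*Discrepancy forces regret.* Every policy satisfies $U(\theta-w/\sqrt t)\ge m(\pi_t)^\top(\theta-w/\sqrt t)$. For $w=o(\sqrt t)$, equations (1) and (7) therefore give
$$t\,r(\pi_t)\ge\big(X_t+BY_t+o(1+|Y_t|)\big)^\top w-\tfrac12w^\top Hw-o(|w|^2).$$

Let $\chi_t=\chi(X_t/L')$. When $\chi_t>0$, the vector $X_t$ is bounded. Choosing $w=J^{-1/2}Y_t+H^+X_t+X_t^\perp$ yields
$$t\,r(\pi_t)\ge\bar q(X_t)+X_t^\top J^{-1/2}Y_t+(Y_t^\top QY_t-\operatorname{tr}Q)-o(1+|Y_t|^2).$$
When $\chi_t<1$, we have $|X_t|>L'$. Choosing $w=X_t/|X_t|$ yields, for large $t$,
$$t\,r(\pi_t)\ge L'-C(1+|Y_t|^2),$$
with $C$ independent of $L'$.

Combine these inequalities with weights $\chi_t$ and $1-\chi_t$, and apply Lemma B1:
$$\sum_{t\le T}r(\pi_t)\ge\sum_{t\le T}\frac{\chi_t\bar q(X_t)+(1-\chi_t)\big(L'-C(1+n)\big)}t-o(\log T).$$
Choose $L'$ so that $L'-C(1+n)\ge\sup\ell$. Each numerator is then at least $\ell(X_t)$. With (4) and (10), we obtain
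$$(1+o(1))(\hat R_T+cS_T)\ge(\mu-o(1))\log T .$$
Let $\mu\uparrow\Lambda(c)$. ∎

### B.5 Proof of Theorem 2

We first evaluate algorithms that reset on leaving a region.

**Lemma B4.** *In the setting of Lemma B2, suppose that $X_t$ and $X_t^-$ are bounded. Let $\Omega\subset\mathcal Z$ be a bounded open set with smooth boundary that contains zero. Put $Z_t=B^+X_t$, and suppose that:*

- *$Z_t$ stays within $o(1)$ of $\overline\Omega$;*
- *at each change, $B^+X_t^-$ is within $o(1)$ of $\partial\Omega$, and $Z_t=o(1)$;*
- *$t\,r(\pi_t)=(Z_t+Y_t)^\top Q(Z_t+Y_t)+o(1+|Y_t|^2)$.*

*Let $\tau$ be the exit time from $\Omega$ of the diffusion $\zeta$ on $\mathcal Z$, started at zero. Then*
$$\frac{N_T}{\log T}\to\frac1{\mathbb E\tau},\qquad\frac{\hat R_T}{\log T}\to\frac{\mathbb E\int_0^\tau q(\zeta_u)\,du}{\mathbb E\tau}.$$

*Proof.* Let $F_1(z)=\mathbb E_z\tau$ and $F_2(z)=\mathbb E_z\int_0^\tau q(\zeta_u)\,du$. These functions solve $\mathcal LF_1=-1$ and $\mathcal LF_2=-q$ in $\Omega$, with zero boundary values. By elliptic regularity they are smooth on $\overline\Omega$. Extend them smoothly, compose with $B^+$, and cut off outside a ball containing all $X_t$ and $X_t^-$. Equations (6) and (8) give
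$$\log T=F_1(0)N_T+o(\log T+N_T),\qquad\sum_{t\le T}\frac{q(Z_t)}t=F_2(0)N_T+o(\log T+N_T).$$
Lemma B1 gives $t\,r(\pi_t)\approx q(Z_t)$. Now apply (4). ∎

Consider the region algorithm for $\mathcal O$. By Lemma A1, $\mathcal G$ holds almost surely at regular parameters. Take $g(\varphi)=\varphi$ and $u_t=\tilde\theta_t$, so that
$$Z_t=\sqrt tJ^{1/2}(\hat\theta_t-\tilde\theta_t),\qquad S_T=N_T+O(1).$$
The estimate moves in small steps:
$$\hat\theta_t-\hat\theta_{t-1}=V_t^{-1}\mathbf x_t(y_t-\mathbf x_t^\top\hat\theta_{t-1})=O(\sqrt{\log t}/t).\tag{11}$$
Thus overshoots of the boundary tend to zero. Together with (2), this verifies the conditions of Lemma B4 for $\Omega=J^{1/2}\mathcal O$. Hence
$$\frac{\hat R_T+cS_T}{\log T}\to\frac{c+\mathbb E\int_0^\tau q(\zeta_u)\,du}{\mathbb E\tau}\ \ge\ \Lambda(c).$$
Lemma A2 supplies uniform integrability, so the expectations converge as well.

Fix a countable family of regions $\mathcal O$ whose members exhaust, from inside, every open set containing zero. Such a family is obtained by smoothing finite unions of rational balls.

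If $\mu>\Lambda(c)$, some bounded stopping time satisfies
$$\mathbb E\int_0^\tau(\mu-q(\zeta_u))\,du>c .$$
This remains true if we also stop on leaving a sufficiently large ball. By the third fact in Section B.3, it then holds for the exit time of a bounded open set containing zero. Exhaust that set by members $J^{1/2}\mathcal O$. The exit times converge, so by dominated convergence the inequality holds for some member. The limit for that algorithm is below $\mu$. ∎

### B.6 Proof of Theorem 3

*The basic identity.* Differentiation gives
$$h_p'(x)=\int_0^{p/2}(1-2w/p)^{p/2-1}e^{-xw}\,dw .$$
So $h_p$ is increasing and strictly concave, with $h_p(0)=0$ and $h_p'(0)=1$. It is unbounded by monotone convergence. Consequently $\phi_p$ is convex, has negative derivative, and exceeds one.

For $z\in\mathbb R^p$ and $x=|z|^2/p$,
$$\mathcal L\big[h_p(|z|^2/p)\big]=(1+x)h_p'+\frac{2x}ph_p''=-\int_0^{p/2}\partial_w\Big[(1-2w/p)^{p/2}e^{-xw}\Big]dw=1 .$$
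Let $\zeta^{(p)}$ denote any $p$ orthonormal coordinates of $\zeta$. For every bounded $\tau$, Itô's formula and Jensen's inequality give
$$\mathbb E\tau=\mathbb E\,h_p\big(|\zeta^{(p)}_\tau|^2/p\big)\le h_p\big(\mathbb E|\zeta^{(p)}_\tau|^2/p\big).\tag{12}$$
By truncation, this also holds for exit times from balls. In particular, the exit time from $\{|z|^2<\beta\}\subset\mathbb R^p$ satisfies
$$\mathbb E\tau=h_p(\beta/p),\qquad\mathbb E\,\zeta_\tau\zeta_\tau^\top=(\beta/p)I,\tag{13}$$
where the second identity follows from rotation invariance.

*Bounds on the frontier.* Put $\kappa_\tau=1/\mathbb E\tau$. Applying (12) with $p=1$ to each eigendirection of $Q$ gives
$$\frac{c+\mathbb E\,\zeta_\tau^\top Q\zeta_\tau}{\mathbb E\tau}\ge c\kappa_\tau+\operatorname{tr}Q\cdot\phi_1(\kappa_\tau).$$
For $c=-\operatorname{tr}Q\cdot\phi_1'(\kappa)$, the right side is minimized at $\kappa_\tau=\kappa$. This proves the lower bound on $\Phi$.

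If $Q$ has $p$ equal nonzero eigenvalues, apply (12) to all $p$ directions together. The same argument then gives the lower bound with $\phi_p$.

For the upper bound, stop on leaving a ball in $\operatorname{range}Q$ whose radius makes $\mathbb E\tau=1/\kappa$. By (13), $\Lambda(c)\le c\kappa+\operatorname{tr}Q\cdot\phi_{\operatorname{rank}Q}(\kappa)$ for every $c$.

*Ordering of the curves.* Apply (12) to $p$ coordinates at the exit time from a ball in $\mathbb R^{p+1}$. Jensen's inequality is strict here, so $h_{p+1}<h_p$ on $(0,\infty)$. Dominated convergence gives
$$h_p(x)\to\int_0^\infty e^{-w}\frac{1-e^{-xw}}w\,dw=\log(1+x).$$
Thus $\phi_p$ increases strictly to $\phi_\infty$.

*The constant.* Put $A=2e^\gamma$ and $\nu(w)=(1-2w)^{-1/2}\mathbf 1\{w<1/2\}$. As $\epsilon\to0$,
$$\int_\epsilon^\infty\frac{\nu(w)}w\,dw=\log\frac2\epsilon+o(1),\qquad\int_\epsilon^\infty\frac{e^{-w}}w\,dw=\log\frac1\epsilon-\gamma+o(1).$$
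Hence, as $x\to\infty$,
$$h_1(x)-\log(1+x)\to\int_0^\infty\frac{\nu(w)-e^{-w}}w\,dw=\log A .$$
This proves that $\phi_\infty/\phi_1\to A$ as $\kappa\to0$.

Finally, $G(x)=\log(1+Ax)-h_1(x)$ vanishes at zero and tends to zero at infinity. Its derivative is
$$G'(x)=\int_0^\infty\big(e^{-w/A}-\nu(w)\big)e^{-xw}\,dw .$$
The bracket is negative for $0<w<1/2$ and positive for $w>1/2$. So $e^{x/2}G'(x)$ is strictly decreasing, and $G$ first rises and then falls. Therefore $G>0$ on $(0,\infty)$, which is equivalent to $\phi_\infty<A\phi_1$. ∎

### B.7 Proof of Theorem 4

By Lemma A1 we may work on $\mathcal G$, after the last safeguard round. Apply Lemma B2 with the trigger's function $g$ and with $u_t=g(\tilde\theta_t)$. Then $S_T=N_T+O(1)$. The function $g$ is smooth near $\theta$, with derivative of rank $p$. Hence $\dim\mathcal Z=p$ and $\bar g_t=g(\hat\theta_t)+O(1/t)$.

Near $\theta$, each level set of $g$ is part of an affine subspace, and the linear policy is constant on it. By (1), $\ker g'(\theta)\subset\ker H$. Therefore $\operatorname{range}Q\subset\mathcal Z$.

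Since $D_t(\tilde\theta_t)\le\beta$, for large $t$ the infimum is attained at a point $\varphi_t$ within $O(t^{-1/2})$ of $\hat\theta_t$. Put $w_t=\sqrt tJ^{1/2}(\hat\theta_t-\varphi_t)$, which is bounded.

The vector $\hat\theta_t-\varphi_t$ is $V_t$-orthogonal to $\ker g'(\varphi_t)$, and this kernel converges to $\ker g'(\theta)$. By (5), $w_t$ is therefore within $o(1)$ of $\mathcal Z$. Taylor's formula gives $X_t=Bw_t+o(1)$. Thus
$$Z_t=w_t+o(1),\qquad D_t(\tilde\theta_t)=|Z_t|^2+o(1).$$

By (11),
$$D_t(\tilde\theta_{t-1})\le\|\hat\theta_t-\varphi_{t-1}\|_{V_t}^2\le\beta+o(1).$$
So the same argument shows that $X_t^-$ is bounded and $D_t(\tilde\theta_{t-1})=|B^+X_t^-|^2+o(1)$. At an update, this quantity is $\beta+o(1)$.

A greedy update gives $Z_t=o(1)$. Since $\pi_t=\pi_{\varphi_t}$, equation (2) gives
$$t\,r(\pi_t)=(Z_t+Y_t)^\top Q(Z_t+Y_t)+o(1+|Y_t|^2).$$
Lemma B4 now applies with $\Omega=\{z\in\mathcal Z:|z|^2<\beta\}$. By (13), the rate of change is $\kappa=1/h_p(\beta/p)$, and the regret constant is
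$$\kappa\,\frac\beta p\operatorname{tr}Q=\operatorname{tr}Q\cdot\phi_p(\kappa).$$
Lemma A2 gives convergence of the expectations.

A conservative update both starts and ends within $o(1)$ of $\partial\Omega$, where the function $F_1$ of Lemma B4 vanishes. Equation (8) then reads $\log T=o(\log T+S_T)$. Hence $S_T/\log T\to\infty$. ∎

Corollary 1 follows from Theorems 1, 3 and 4, since
$$\operatorname{tr}Q\cdot\phi_p<2e^\gamma\operatorname{tr}Q\cdot\phi_1\le2e^\gamma\,\Phi .$$
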